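# Exact optimization of dense concurrent MDPs with perturbed rewards in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**
A concurrent Markov decision process (MDP) consists of several MDPs, called scenarios, that are controlled by one policy. Maximizing the weighted sum of their discounted rewards is NP-hard. We study dense instances with $N$ states, in which initial and transition probabilities are $O(1/N)$ and every state has discounted occupancy $\Omega(1/N)$. The rewards lie in $[0,1]$ and carry independent noise of bounded density for each state–action pair. Otherwise the instance is arbitrary.

Fix the density bound, the noise level, the discount factor and the number of actions. Then a randomized algorithm finds a globally optimal pure policy in polynomial time with high probability, for any number of scenarios. If the number of scenarios is also fixed, it decides the threshold problem for randomized stationary policies exactly. In expectation, an optimal policy randomizes in $O(1)$ states and the best pure policy loses $O(N^{-2})$. The degree of the polynomial grows with the density and noise parameters. Under the randomized Exponential Time Hypothesis this is unavoidable, already for two scenarios.

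**Keywords** Markov decision processes · Multi-model MDPs · Smoothed analysis · Global optimization · Parameterized complexity

## 1 Introduction

When the parameters of an MDP are uncertain, one can list a finite number of scenarios, weight them, and ask for one stationary policy with the largest weighted gain. Buchholz and Scheftelowitsch (2019) introduced this model under the name *concurrent MDP*. They showed that the problem is NP-hard for two scenarios and that randomized policies can be strictly better than pure ones.

Their experiments gave a different picture. On large instances with dense random transition matrices, local search consistently reached the best value found by any method, and randomization brought no benefit. Instances with deterministic transitions were harder. The exact methods, however, ran out of time on large instances. This leaves open whether dense instances can be solved to optimality in polynomial time, and why randomization is of so little use in them.

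We answer both questions in a smoothed model. An adversary chooses the dense transition matrices, the weights and the rewards, and only the rewards are then perturbed. The perturbation leaves few states in which two actions are nearly tied at the optimum, and this holds at every scale. Density makes the effect of any set of states visible in a sample of constant size. Together, these facts allow us to halve the number of undecided states by guessing a constant number of actions. After logarithmically many rounds, only logarithmically many states remain.

### 1.1 Related work

*Multi-scenario problems* Steimle et al. (2021) study the finite-horizon problem under the name multi-model MDP. Exact methods use mixed-integer programming or branch-and-bound (Buchholz and Scheftelowitsch 2019; Ahluwalia et al. 2021) and have no polynomial time bound. Local search and coordinate ascent (Su and Petrik 2023) guarantee only local optimality. History-dependent policies lead to a different problem (Raskin and Sankur 2014; Bordais and Raskin 2026), which is not considered here.

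*Smoothed analysis* The framework is due to Spielman and Teng (2004). We use arbitrary bounded densities, following Beier and Vöcking (2006). They showed that a binary linear problem can be solved in time polynomial in both its size and the density bound essentially only if it has a pseudo-polynomial algorithm. For strongly NP-hard problems, smoothed analysis has therefore focused on local optima (Angel et al. 2017; Giannakopoulos et al. 2024). For policy iteration in a single MDP there are smoothed lower bounds (Christ and Yannakakis 2023), and for deterministic games there are smoothed polynomial algorithms (Asadi et al. 2026; Loff and Skomra 2026). Our Lemma 2 is an isolation argument in the tradition of Mulmuley et al. (1987) and Beier and Vöcking (2006).

*Dense optimization problems* Guessing the solution on a random sample is the method of Arora et al. (1999). It gives additive error $\varepsilon$ at a cost exponential in a power of $1/\varepsilon$. Karpinski and Schudy (2009) fix the clearly decided variables and treat the others recursively, which yields approximation schemes for minimization problems. Bilu et al. (2013) solve dense Max-Cut exactly when every vertex has a constant margin. In our setting, margins as small as $1/N$ have to be resolved. The estimator in Sect. 4.1 adapts the random Bellman operator of Rust (1997).

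### 1.2 Contribution of the paper

Let there be $N$ states, $M$ actions and $K$ scenarios, and let $H=1/(1-\gamma)$ for the discount factor $\gamma$. Density is measured by a parameter $C$, and noise by a bound $\phi$ on its probability density (Definitions 1 and 2).

The main result is Theorem 4. With probability at least $1-2N^{-2}$, an optimal pure policy is computed in $KN^{c}$ operations, where $c$ is a polynomial in $C,H,M,\phi$. For randomized stationary policies, the threshold problem is decided exactly in $N^{cK}$ operations. For unbounded $K$, any fixed inverse polynomial accuracy is reached in polynomial time. To our knowledge, no exact polynomial algorithm was known for concurrent MDPs with arbitrary dense transition matrices, with or without noise.

Theorem 1 shows that the expected number of states in which an optimal policy randomizes is bounded independently of $N$ and $K$. Theorem 2 shows that neither density nor noise suffices alone. Under the randomized Exponential Time Hypothesis (ETH), the exponent cannot be sublinear in $C$ or in $\phi$.

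These are results about complexity. The exponent $c$ is far too large for practical use, and the algorithm does not certify its answer. The noise has to depend on the action, so models with rewards that depend only on the state are not covered.

### 1.3 Structure of the work

Section 2 defines the model. Section 3 analyzes the structure of optimal policies and states the lower bound, which is proved in Appendix A. The algorithm is developed in Sect. 4. Section 5 applies it to random matrices, average rewards and finite horizons, and Sect. 6 concludes.

### 1.4 Notation

Row $i$ of a matrix $P$ is $P(i\bullet)$. The *gap* of a vector is its largest entry minus its second largest entry, counted with multiplicity. For a random variable, $\|X\|=(\mathbb E X^2)^{1/2}$. Arithmetic operations and comparisons on real numbers have unit cost, as do uniform choices from finite sets.

## 2 Basic problem

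We assume $N,M\ge2$. Scenario $k$ has a weight $w_k\ge0$, stochastic matrices $P_k^a$ and rewards $r_k(i,a)\in[0,1]$. The weights sum to one. The initial distribution $\alpha$ and the discount factor $\gamma\in(0,1)$ are shared.

A stationary policy $\pi$ assigns a distribution $\pi_i$ over the actions to each state $i$. It *uses* the pair $(i,a)$ if $\pi_i(a)>0$. If all $\pi_i$ are point masses, the policy is *pure*, and we identify $\pi_i$ with its action. The policy induces a matrix $P_k^\pi$ and a reward vector $r_k^\pi$. Put

$$v_k^\pi=(I-\gamma P_k^\pi)^{-1}r_k^\pi,\qquad u_k^\pi=N\alpha(I-\gamma P_k^\pi)^{-1},\qquad G^\pi=\sum_k w_k\,\alpha v_k^\pi .$$

Thus $u_k^\pi(i)/N$ is the discounted number of visits to $i$. The maxima of $G^\pi$ over stationary and over pure policies are denoted by $G^*$ and $G^*_{pure}$.

**Definition 1** The instance is *$C$-dense*, where $C\ge1$, if for all $i,j,a,k$ and all stationary $\pi$

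$$\alpha(j)\le C/N,\qquad P_k^a(i,j)\le C/N,\qquad u_k^\pi(j)\ge 1/C .$$

The last condition holds, for example, if $\alpha$ is uniform. The first two imply $u_k^\pi(j)\le CH$.

**Definition 2** The rewards are *$\phi$-smooth*, where $\phi\ge1$, if there is a set $\mathcal K$ of scenarios with total weight $w(\mathcal K)>0$ such that

$$r_k(i,a)=\bar r_k(i,a)+\mathbf 1[k\in\mathcal K]\,\xi(i,a).$$

Here the $\bar r_k(i,a)$ are arbitrary, and the $\xi(i,a)$ are independent with densities at most $\phi\,w(\mathcal K)$. The perturbed rewards are required to lie in $[0,1]$.

Noise in a cost that is common to all scenarios corresponds to $w(\mathcal K)=1$. If all $KNM$ rewards are independent with densities at most $\phi'$, let $\mathcal K$ consist of the heaviest scenario and condition on the others. This gives $\phi=K\phi'$.

Algorithms receive the perturbed instance and the numbers $C$ and $\phi$. All instances below are $C$-dense.

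## 3 Mathematical structure of the optimization problem

Define

$$Q_k^\pi(i,a)=r_k(i,a)+\gamma P_k^a(i\bullet)v_k^\pi\in[0,H],\qquad S^\pi(i,a)=\sum_k w_k\,u_k^\pi(i)\,Q_k^\pi(i,a).$$

We call $S^\pi(i,a)$ the *score* of action $a$ in state $i$, and write $\Delta^\pi(i)$ for the gap of $S^\pi(i,\cdot)$. Let $L=2C^3H^3$.

**Lemma 1** *If $\pi$ and $\pi'$ differ in at most $d$ states, then for all $i,a$*

$$|S^{\pi'}(i,a)-S^\pi(i,a)|\le Ld/N. \tag{1}$$

*If they differ only in state $i$, then*

$$\Big|G^{\pi'}-G^\pi-\frac1N\sum_a(\pi'_i(a)-\pi_i(a))S^\pi(i,a)\Big|\le L/N^2. \tag{2}$$

*Proof* Fix a scenario and mark the quantities of $\pi'$ by a prime. The defining equations give

$$u'-u=\gamma u'(P'-P)(I-\gamma P)^{-1},\qquad v'-v=(I-\gamma P')^{-1}f,$$

where $f(j)=\sum_a(\pi'_j(a)-\pi_j(a))Q(j,a)$. The vector $f$ has at most $d$ nonzero entries, each of absolute value at most $H$.

All entries of a product of transition matrices are at most $C/N$. Hence the column sums of $(I-\gamma P)^{-1}$ are at most $CH$, and the entries of $P^a(i\bullet)(I-\gamma P')^{-1}$ are at most $CH/N$. The entries of $u'(P'-P)$ are at most $C^2Hd/N$ in absolute value. It follows that

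$$|u'(j)-u(j)|\le C^3H^2d/N,\qquad |Q'(i,a)-Q(i,a)|\le CH^2d/N .$$

Together with $u\le CH$ and $Q\le H$, this proves (1).

If only state $i$ changes, then $\alpha(v'-v)=u'(i)f(i)/N$. Replacing $u'(i)$ by $u(i)$ and averaging over the scenarios proves (2). □

We record three consequences.

- An optimal pure policy uses only actions whose score is within $L/N$ of the largest score in the state. This follows from (2).
- An optimal stationary policy uses only actions of largest score. This follows by letting $\pi'\to\pi$ in the identity $\alpha(v'-v)=u'(i)f(i)/N$.
- In any policy, a state can be *purified* at a loss of at most $L/N^2$. One selects an action of largest score among those used there and applies (2).

### 3.1 Near ties and randomization

**Lemma 2** *Let the rewards be $\phi$-smooth, and consider either the pure or the stationary policies. Fix $t\ge0$ and an integer $m\ge1$. There is a random variable $Z$ with*

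$$\mathbb E Z\le \big(2CM\phi(t+4mL)\big)^m/m!$$

*such that every optimal policy $\pi$ in the class satisfies $\binom{n^\pi(t)}{m}\le Z$, where*

$$n^\pi(t)=|\{i:\Delta^\pi(i)\le t/N\}|.$$

*In particular, with probability at least $1-e^{-m}$, every optimal policy has $n^\pi(t)<15CM\phi(t+4mL)$.*

*Proof* Let $E$ be a set of $m$ state–action pairs with distinct states. Let $V_E$ be the best gain in the class among policies that use no pair of $E$. For $e=(i,a)\in E$, let $V_{E,e}$ be the best gain among policies that play $a$ in $i$ with probability one and use no other pair of $E$. Call $E$ *balanced* if

$$|V_{E,e}-V_E|\le (t+4mL)/N^2\quad\text{for all }e\in E,$$

and let $Z$ be the number of balanced sets.

Condition on the noise outside $E$. Then $V_E$ is constant and $V_{E,e}$ depends only on $\xi(e)$. It is a maximum of affine functions of $\xi(e)$, whose slopes satisfy

$$\sum_{k\in\mathcal K}w_ku_k^\pi(i)/N\ge w(\mathcal K)/(CN).$$

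Balance therefore confines each $\xi(e)$ to a fixed interval of length $2C(t+4mL)/(Nw(\mathcal K))$. By independence, $E$ is balanced with probability at most $(2C\phi(t+4mL)/N)^m$. There are at most $(NM)^m/m!$ sets $E$, which proves the bound on $\mathbb EZ$.

Now let $\pi$ be optimal, and take any $m$ states with gap at most $t/N$. Purifying them one after another gives a policy $\pi'$ in the same class with $G^{\pi'}\ge G^\pi-mL/N^2$. In each of these states, choose an action $a_i\ne\pi'_i$ among the two with the largest scores under $\pi$. Let $E$ consist of the pairs $(i,a_i)$.

The policy $\pi'$ uses no pair of $E$. By (1) and (2), switching it to a single $a_i$ loses at most $(t+2mL+L)/N^2$. Thus $V_E$ and all $V_{E,e}$ lie between $G^\pi-(t+4mL)/N^2$ and $G^\pi$, so $E$ is balanced. This proves $\binom{n^\pi(t)}m\le Z$.

The last claim follows from Markov's inequality, the bound $m!\binom nm\ge(n/e)^m$ for $n\ge m$, and $2e^2<15$. □

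**Theorem 1** *For a $C$-dense instance with $\phi$-smooth rewards, there is a random variable $Z$ with $\mathbb EZ\le16C^4H^3M\phi$ such that every optimal stationary policy randomizes in at most $Z$ states. Moreover,*

$$\mathbb E\,[G^*-G^*_{pure}]\le 32\,C^7H^6M\phi/N^2 .$$

*Proof* An optimal stationary policy has gap zero wherever it randomizes. Apply Lemma 2 with $t=0$ and $m=1$, and purify these states. □

For the algorithm we need Lemma 2 at all scales simultaneously. Put

$$\theta=60CM\phi,\qquad t_0=4L\lceil3\ln N\rceil .$$

**Definition 3** A policy $\pi$ is *regular* if it satisfies two conditions:

- Every action it uses has a score within $t_0/N$ of the largest score in that state.
- $n^\pi(t)\le\theta t$ for all $t\ge t_0$.

**Corollary 1** *For $\phi$-smooth rewards and either class of policies, every optimal policy is regular with probability at least $1-N^{-2}$.*

*Proof* The first condition was noted after Lemma 1. For the second, apply Lemma 2 with $m=\lceil3\ln N\rceil$ to the at most $\log_2N$ values $t=2^jt_0<N$. With probability at least $1-N^{-2}$, it gives $n^\pi(t)\le\theta t/2$ for all of them. This inequality is trivial for $t\ge N$. Monotonicity covers the intermediate values. □

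### 3.2 Computational complexity

Density and noise do not make the problem trivial. The following theorem is proved in Appendix A.

**Theorem 2** *There is a randomized polynomial-time reduction with the following property. Its input is a graph on $n$ vertices, an integer $2\le\ell\le n$, and $\mu\in\{1,\ell\}$. Its output is a number $g$ and a $(4\ell/\mu)$-dense instance with $K=M=2$, $\gamma=1/2$ and $N=n^{O(1)}$. The rewards are $320\mu$-smooth, with uniformly distributed noise, and $G^*=G^*_{pure}$. With probability at least $9/10$,*

- *$G^*\ge g+N^{-O(1)}$ if the graph has a clique of size $\ell$;*
- *$G^*\le g-N^{-O(1)}$ otherwise.*

*The number of states can be increased to any larger polynomial in $n$.*

The separation is inverse polynomial, so the rewards can be rounded to $O(\log N)$ bits. Unless ETH fails, Clique has no algorithm with running time $f(\ell)n^{o(\ell)}$ for a computable $f$ (Chen et al. 2006). Their reduction gives the same statement for randomized algorithms under the randomized ETH.

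Under that hypothesis, Theorem 2 excludes running time $f(\phi)N^{o(\phi)}$ for $C=4$, and running time $f(C)N^{o(C)}$ for $\phi=320$. If either parameter may be a fixed positive power of $N$, the problem is NP-hard under randomized reductions.

## 4 Computation of optimal policies and rewards

We now fix an instance and search for an unknown regular policy. Until Sect. 4.3, all probabilities refer to the choices of the algorithm.

### 4.1 Estimating scores from a sample

Suppose that a pure policy $\sigma$ is to be followed outside a set $U$ of states. The states outside $U$ can then be eliminated. Fix a scenario. Start in state $i$ with action $a$, follow $\sigma$ afterwards, and stop at the first time $\nu\ge1$ at which the chain $(X_n)$ is in $U$. Let $b(i,a)$ be the expected discounted reward before time $\nu$, and put

$$B(i,a;j)=\mathbb E\sum_{n=1}^{\nu}\gamma^n\mathbf 1[X_n=j].$$

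Then

$$0\le B(i,a;j)\le CH/N,\qquad\sum_{j\in U}B(i,a;j)\le\gamma. \tag{3}$$

Similarly, start from $\alpha$ and let $u^0(i)/N$ be the discounted number of visits to $i$ up to and including the first time $n\ge0$ in $U$. All these quantities are obtained from linear equations in $O(MN^3)$ operations.

Let $\pi$ be a pure policy that agrees with $\sigma$ outside $U$. Decomposing at the next visit to $U$ and at the previous visit to $U$, respectively, gives

$$\begin{aligned}Q^\pi(i,a)&=b(i,a)+\sum_{j\in U}B(i,a;j)\,Q^\pi(j,\pi_j),\\ u^\pi(i)&=u^0(i)+\sum_{j\in U}u^\pi(j)\,B(j,\pi_j;i).\end{aligned} \tag{4}$$

For randomized $\pi$, the same equations hold after averaging over $\pi_j$.

**Lemma 3** *Let $0<\delta<1$, and put*

$$T=1+\lceil H\ln(4C^2H^3/\delta)\rceil,\qquad q=\lceil36C^6H^{10}/\delta^2\rceil.$$

*Let $\pi$ be a pure policy that agrees with $\sigma$ outside $U$. From its actions in $Tq$ independent uniform samples from $U$, one can compute estimates $\hat S(i,a)$ with*

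$$\|\hat S(i,a)-S^\pi(i,a)\|\le\delta|U|/N\quad\text{for all }i,a.$$

*The computation takes $O(KMN(N^2+Tq))$ operations.*

*Proof* If $U$ is empty, the scores are computed exactly. Otherwise, split the samples into lists $J_1,\dots,J_T$ of length $q$. The same lists are used for all scenarios.

In each scenario, start with $Q_0=0$ and $u_0=0$. Obtain $Q_n$ and $u_n$ by evaluating the right-hand sides of (4) at $Q_{n-1}$ and $u_{n-1}$, with $\sum_{j\in U}$ replaced by $(|U|/q)\sum_{j\in J_n}$. Truncate the results to $[0,H]$ and $[0,CH]$, respectively. Truncation does not increase the errors, and only the actions in sampled states are needed.

Put $\rho=|U|/N$. Given the earlier lists, the sampled sums are unbiased. By (3), their standard deviations are at most $\rho CH^2/\sqrt q$ for $Q_n$ and $\rho C^2H^2/\sqrt q$ for $u_n$.

Let $e_n=\max_{i,a}\|Q_n(i,a)-Q^\pi(i,a)\|$, so that $e_0\le H$. Minkowski's inequality and (3) give

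$$e_n\le\min(\gamma,\rho CH)\,e_{n-1}+\rho CH^2/\sqrt q .$$

We use the factor $\rho CH$ in the first step and $\gamma$ afterwards. This yields

$$e_T\le\rho\,(CH^2\gamma^{T-1}+CH^3/\sqrt q).$$

In the same way,

$$\|u_n(i)-u^\pi(i)\|\le\sum_{j\in U}\|u_{n-1}(j)-u^\pi(j)\|\,B(j,\pi_j;i)+\rho C^2H^2/\sqrt q. \tag{5}$$

Let $E_n$ be the sum of the left-hand side over $i\in U$. Then $E_0\le|U|CH$, and (3) gives $E_n\le\gamma E_{n-1}+|U|C^2H^2/\sqrt q$. Hence

$$E_{T-1}\le|U|\,(CH\gamma^{T-1}+C^2H^3/\sqrt q).$$

Inserting this and $B\le CH/N$ into (5), we obtain for every $i$

$$\|u_T(i)-u^\pi(i)\|\le\rho\,(C^2H^2\gamma^{T-1}+2C^3H^4/\sqrt q).$$

Let $\hat S(i,a)$ be the weighted average of $u_T(i)Q_T(i,a)$ over the scenarios. By Minkowski's inequality, its error is at most

$$\rho\,(2C^2H^3\gamma^{T-1}+3C^3H^5/\sqrt q)\le\rho\delta .\qquad\square$$

The error is proportional to $|U|/N$, whereas the sample size depends on neither $|U|$ nor $K$.

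### 4.2 Step-wise reduction of the undecided states

Put

$$\eta=\frac1{256\,\theta L},\qquad\delta=\Big(\frac{\eta}{2^{15}M\theta^2}\Big)^{1/2},\qquad s_*=\frac{4\theta t_0}{\eta},\qquad\omega=10\,\theta Ls_* ,$$

and take $T$ and $q$ from Lemma 3. Both $Tq$ and $\omega/\ln N$ are bounded by polynomials in $C,H,M,\phi$. A *greedy* policy for a table of scores chooses an action of largest score in every state.

**Algorithm 1** Search for a regular policy.

1. Set $s=N$, let $U$ contain all states, and let $\sigma$ be any pure policy.
2. While $s\ge s_*$:
   - Draw the samples of Lemma 3, and guess a uniformly random action for each sampled state.
   - Compute $\hat S$ from $\sigma$, $U$ and the guesses.
   - Replace $\sigma$ by a greedy policy for $\hat S$.
   - Replace $U$ by the set of states where $\hat S$ has gap at most $s/(8\theta N)$.
   - Replace $s$ by $s/2$.
3. Compute $S^\sigma$ exactly. Let $\bar\sigma$ be greedy for $S^\sigma$, and let $W=\{i:\Delta^\sigma(i)\le6Ls_*/N\}$.
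4. Return $(\bar\sigma,W)$ if $|W|\le\omega$. Otherwise report failure.

The sets $U$ need not be nested. This allows wrong decisions to be corrected in later rounds.

**Theorem 3** *Let $\pi$ be a regular policy of a $C$-dense instance. With probability at least $N^{-1-Tq\log_2M}$, Algorithm 1 returns a pair $(\bar\sigma,W)$ such that $\pi$ agrees with $\bar\sigma$ outside $W$.*

*Proof* Write $\Delta_i=\Delta^\pi(i)$, and call $i$ *tied* if $\Delta_i\le t_0/N$. There are at most $\theta t_0$ tied states. In all other states, $\pi$ plays the unique action of largest score.

We consider the invariant

$$|U|\le s,\qquad|\{i\notin U:\sigma_i\ne\pi_i\}|\le\eta s. \tag{6}$$

It holds initially. We show that each round preserves it with conditional probability at least $\frac12M^{-Tq}$.

Assume (6) and $s\ge s_*$, and put $\tau=s/(8\theta N)$. Then $\theta t_0\le\eta s/4$ and $\tau\ge t_0/N$. Let $\pi'$ be a pure policy that agrees with $\sigma$ outside $U$ and takes an action used by $\pi$ in each state of $U$. It differs from $\pi$ in at most $\eta s+\theta t_0\le2\eta s$ states. By (1),

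$$|S^{\pi'}(i,a)-S^\pi(i,a)|\le2L\eta s/N=\tau/16. \tag{7}$$

Let $\hat S$ be the estimate that the samples produce when all guesses agree with $\pi'$. Put $e_i=\max_a|\hat S(i,a)-S^{\pi'}(i,a)|$. Lemma 3 gives $\mathbb Ee_i^2\le M(\delta s/N)^2$. Call $i$ *bad* if $e_i\ge(\Delta_i+\tau)/16$.

By regularity, at most $\theta Ny$ states have $\Delta_i\le y$ whenever $y\ge\tau$. Therefore

$$\sum_i\frac1{(\Delta_i+\tau)^2}=\int_\tau^\infty\frac{2}{y^3}\,|\{i:\Delta_i+\tau\le y\}|\,dy\le\frac{2\theta N}{\tau}.$$

By Markov's inequality for $e_i^2$, the expected number of bad states is at most

$$256\,M\Big(\frac{\delta s}N\Big)^2\,\frac{2\theta N}\tau=2^{12}M\delta^2\theta^2s=\frac{\eta s}8 .$$

Thus, with probability at least $1/2$, there are at most $\eta s/4$ bad states. Given any samples, all guesses agree with $\pi'$ with probability at least $M^{-Tq}$. Suppose that both events occur.

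Consider a state $i$ that is neither tied nor bad. By (7), its estimated scores differ from those of $\pi$ by less than $(\Delta_i+\tau)/8$. Hence

$$\hat S(i,\pi_i)-\max_{a\ne\pi_i}\hat S(i,a)>(3\Delta_i-\tau)/4 .$$

This has two consequences:

- If the new action in $i$ is wrong, the estimated gap is below $\tau/4$, so $i$ belongs to the new set $U$.
- If $\Delta_i>2\tau$, the estimated gap exceeds $\tau$, so $i$ does not belong to the new set $U$.

The new set $U$ therefore contains only bad states and states with $\Delta_i\le2\tau$. Its size is at most $\eta s/4+2\theta N\tau\le s/2$. Outside it, errors occur only in tied or bad states, of which there are at most $\eta s/2$. This is (6) with $s/2$ in place of $s$.

There are at most $\log_2N$ rounds. With the claimed probability, (6) holds at the end, with $s<s_*$. Then $\sigma$ and $\pi$ differ in at most $2s_*$ states, so their scores differ by at most $\beta=2Ls_*/N$.

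For $i\notin W$, the gap of $\sigma$ exceeds $3\beta$. Under $\pi$, the action $\bar\sigma_i$ thus beats all others by more than $\beta\ge t_0/N$, and $\pi_i=\bar\sigma_i$. For $i\in W$, we have $\Delta_i\le5\beta$. Hence $|W|\le5\theta N\beta=\omega$. □

### 4.3 Solution of the remaining problem

For randomized policies we use the following result of Renegar (1992, Theorem 1.1). An existential sentence over the reals with $n$ variables and $m$ polynomials of degree at most $d\ge2$ can be decided in $(md)^{O(n)}$ operations. We apply it only to conjunctions.

**Theorem 4** *There is a polynomial $c=c(C,H,M,\phi)$ such that each task below is solved by a randomized algorithm on every $C$-dense instance with $\phi$-smooth rewards. The success probability, over the noise and the choices of the algorithm, is at least $1-2N^{-2}$.*

*(a) An optimal pure policy is computed in $KN^c$ operations.*

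*(b) For a given $g$, whether $G^*\ge g$ is decided in $N^{cK}$ operations. For a given $\varepsilon\in(0,1)$, a stationary policy with gain at least $G^*-\varepsilon$ is computed in $N^{cK}\log_2(2/\varepsilon)$ operations.*

*(c) For fixed $C,H,M,\phi$ and a fixed positive integer $p$, a stationary policy with gain at least $G^*-N^{-p}$ is computed in $KN^{O(1)}$ operations.*

*Proof* Run Algorithm 1 independently $\lceil2N^{1+Tq\log_2M}\ln N\rceil$ times. By Corollary 1 and Theorem 3, with probability at least $1-2N^{-2}$ some returned pair $(\bar\sigma,W)$ agrees outside $W$ with an optimal policy of the required class. It remains to optimize over the actions in $W$ for every returned pair and to keep the best result.

(a) Evaluate all $M^{|W|}\le M^\omega$ pure completions. Each evaluation takes $O(KN^3)$ operations, and $\omega/\ln N$ is polynomial in the parameters.

(b) Eliminate the states outside $W$ as in Sect. 4.1. Write $\pi_i(a)=z_{ia}^2$ for $i\in W$. By (4), the policy and its values on $W$ are described by

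$$\sum_az_{ia}^2=1,\qquad v_k(i)=\sum_az_{ia}^2\Big(b_k(i,a)+\sum_{j\in W}B_k(i,a;j)\,v_k(j)\Big). \tag{8}$$

By (3), the values are uniquely determined by $z$. The gain is affine in these values, with nonnegative coefficients of sum at most one.

Summing squares combines (8) into one equation of degree at most six. The existence of a policy with gain at least $g$ is thus expressed by two polynomials in $(K+M)|W|$ variables. It is decided in $2^{O((K+M)\omega)}$ operations.

To find a policy, first locate the optimum within $\varepsilon/2$ by bisection on $g$. Keeping the largest feasible $g$ found, bisect the range of each $\pi_i(a)$ while preserving feasibility. Each range constraint becomes an equation with one slack variable and is added to the sum of squares. Stop at width $\varepsilon/(2MH^2)$, and take any policy within the resulting ranges. This suffices because the identity for $v'-v$ in Lemma 1 gives

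$$|G^{\pi'}-G^\pi|\le H^2\max_i\sum_a|\pi'_i(a)-\pi_i(a)|.$$

(c) The linear system for $v_k$ in (8) has a matrix with row sums at most $CH\omega/N$. For large $N$, this is at most $N^{-1/2}$. The first $2p+2$ terms of the Neumann series then give the gain with error at most $HN^{-p-1}\le N^{-p}/4$.

The truncated gain is a polynomial of constant degree in the $M|W|$ variables $z_{ia}$. Its coefficients are computed in $KN^{O(1)}$ operations. Optimize it by bisection as in (b), to accuracy $N^{-p}/2$. The number of variables is now $O(\log N)$, independently of $K$. For the finitely many remaining values of $N$, a grid search takes $O(K)$ operations. □

## 5 Examples

### 5.1 Random matrices

Buchholz and Scheftelowitsch (2019, Sect. 5.2) generate $\alpha$ and the rows of $P_k^a$ by normalizing independent uniform numbers. Fix $K$, $M$ and $\gamma$. By Hoeffding's inequality, with probability $1-e^{-\Omega(N)}$ all normalizing sums lie in $[N/3,N]$ and

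$$u_k^\pi(j)\ge\gamma N\sum_i\alpha(i)\min_aP_k^a(i,j)\ge\frac{\gamma}{4(M+1)}$$

for all $j,k,\pi$. The instance is then $C$-dense with $C=4(M+1)/\gamma$.

If the rewards are independent and uniform on $[0,1]$ for each scenario, state and action, Theorems 1 and 4 apply with $\phi=K$. The original experiments draw one reward per scenario and state, so this is a variant of their ensemble. Their deterministic instances have $C\ge N$.

### 5.2 Long horizons and average rewards

**Corollary 2** *Suppose that all entries of $\alpha$ and $P_k^a$ lie in $[1/(CN),C/N]$ and that the rewards are $\phi$-smooth. Then Theorems 1 and 4 hold for the normalized gain $(1-\gamma)G^\pi$, with $C$ and $H$ replaced by $2C$ in the bounds, uniformly in $\gamma$. They also hold for the long-run average reward.*

*Proof* Let $\beta=1/(2C)$, and let $\upsilon$ be the uniform distribution. Define

$$\tilde P_k^a(i\bullet)=\frac{P_k^a(i\bullet)-\beta\upsilon}{1-\beta},\qquad\tilde\gamma=\gamma(1-\beta),\qquad\tilde\alpha=\frac{(1-\gamma)\alpha+\gamma\beta\upsilon}{1-\tilde\gamma}.$$

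The new instance is $2C$-dense and has $1/(1-\tilde\gamma)\le2C$. The normalized occupancy distribution $x$ of a policy in a scenario satisfies

$$x=(1-\gamma)\alpha+\gamma xP=(1-\tilde\gamma)\tilde\alpha+\tilde\gamma x\tilde P .$$

The two instances therefore have the same normalized gains. For $\gamma=1$, the same equation holds for the stationary distribution. □

### 5.3 Finite horizons

Consider a multi-model MDP with $h$ undiscounted stages. Assume that its initial and transition probabilities lie in $[1/(CN),C/N]$. Assume also that its rewards are $\phi$-smooth, with independent noise for each stage, state and action.

Make one copy of the state space per stage. Add a final copy that is entered uniformly after the last stage and has uniform transitions within itself. Give the final copy independent uniform rewards, common to all scenarios. Its contribution to the gain is independent of the earlier decisions.

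Put $\gamma=h/(h+1)$, and divide the rewards of stage $n=0,\dots,h-1$ by $e\gamma^n$. The result is $C(h+1)$-dense with $e\phi$-smooth rewards, and its pure policies include the deterministic Markov policies of the original model with proportional gains. By Theorem 4(a), an optimal deterministic Markov policy is found with high probability in polynomial time, for fixed $C,h,M,\phi$ and any number of scenarios.

## 6 Conclusions

For fixed density, noise level, discount factor and number of actions, the optimal pure policy of a concurrent MDP can be computed exactly in polynomial time with high probability. The same holds for the threshold problem for randomized policies if the number of scenarios is fixed as well. The scarcity of near ties that drives the algorithm also explains why optimal policies randomize in few states. Under the randomized ETH, the optimal exponent for pure policies is not sublinear in the density or the noise parameter, and it is at most polynomial in both.

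*Future work* The gap between these two exponents is large. We also do not know whether $K$ can be removed from the exponent in Theorem 4(b). Finally, it would be useful to treat rewards that depend only on the state, with the randomness in the transition matrices.

## Appendix A: Proof of Theorem 2

Noise turns the total reward of a large block of states into a smooth function of a few averages. We shape these functions so that their quadratic parts cancel and the remainder tests for a clique. The notation in this appendix is local.

**Encoding the graph.** We use the standard encoding of edges by sums in a Sidon set. Let $D=8n^3$, and for a vertex $v\in\{1,\dots,n\}$ put

$$s(v)=(v+2nv^2)/D\in(0,3/8].$$

The sum $s(u)+s(v)$ determines $u+v$ and $u^2+v^2$, and hence the pair $\{u,v\}$.

Let $\psi(z)=(1-z^2)^5$ for $|z|\le1$ and $\psi(z)=0$ otherwise. Define

$$\beta_V(z)=\sum_v\psi\big(4D(z-s(v))\big),\qquad\beta_E(z)=\sum_{\{u,v\}\text{ edge}}\psi\big(4D(z-s(u)-s(v))\big).$$

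Both functions are four times continuously differentiable, take values in $[0,1]$, and vanish outside $(0,1)$. Choose $\varepsilon=\Theta(D^{-4})$ such that $\varepsilon|\beta^{(4)}|\le1/8$ for both.

We use $\ell^2$ linear forms $\lambda$ in variables $y_1,\dots,y_\ell$, each with a function $\beta_\lambda$:

- the forms $y_b$, with $\beta_V$;
- the forms $y_b+y_{b'}$ for $b<b'$, with $\beta_E$;
- the forms $y_b-y_{b'}$ for $b<b'$, with the zero function.

Each variable occurs in $2\ell-1$ forms, and

$$\sum_\lambda\lambda(y)^2=(2\ell-1)\sum_by_b^2. \tag{9}$$

Let $\Psi(y)=\sum_\lambda\beta_\lambda(\lambda(y))$ and $m=\ell(\ell+1)/2$. A clique $v_1,\dots,v_\ell$ gives $\Psi(y)=m$ at $y_b=s(v_b)$.

Conversely, suppose that all $m$ nontrivial terms are positive. Then each $y_b$ is within $1/(4D)$ of some $s(v_b)$. Each $s(v_b)+s(v_{b'})$ is within $3/(4D)$ of the code of an edge, and therefore equals it. So the $v_b$ form a clique. Without a clique, $\Psi\le m-1$ everywhere.

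**Reward distributions.** Let $\beta$ be $\beta_V$, $\beta_E$ or zero. Let $Y$ have density $1/8-\varepsilon\beta^{(4)}(-z)$ on $[-4,4]$. Put $X=Y+\xi_1-\xi_0$, where $\xi_0,\xi_1$ are uniform on $[0,1]$ and all three variables are independent. Define $\Phi_\beta(z)=\mathbb E(X+z)^+$.

For $\beta=0$, we have $\mathbb E(Y+z)^+\le(z+4)^2/16$, with equality for $|z|\le4$. Since $\xi_1-\xi_0$ has mean zero and variance $1/6$,

$$\Phi_0(z)\le z^2/16+z/2+c_0,\qquad c_0=97/96, \tag{10}$$

with equality for $|z|\le3$.

The fourth derivative of $z\mapsto\mathbb E(z+\xi_1-\xi_0)^+$ consists of point masses $1,-2,1$ at $-1,0,1$. Four integrations by parts therefore give

$$\Phi_\beta(z)=\Phi_0(z)+\varepsilon\big(2\beta(z)-\beta(z-1)-\beta(z+1)\big). \tag{11}$$

Thus $\Phi_\beta\le\Phi_0+2\varepsilon\beta$, with equality on $[0,1]$.

**The instance.** Let $\kappa=1/(40\mu)$, and let $B$ be a large multiple of $D$. There are $N=132\ell^2B$ states. Each form has a block of $64B$ states, and each variable has a block of $(2\ell-1)B$ states. The remaining states, at least $N/2$ in number, form the *rest block*. The actions are $0$ and $1$. The initial distribution and the weights are uniform, and $\gamma=1/2$.

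In scenario 1, consider a state in the block of $\lambda$ and a variable $y_b$ occurring in $\lambda$. The chain moves to a uniform state of block $b$ with probability $\kappa$ in two cases:

- the coefficient of $y_b$ is $+1$ and the action is $1$;
- the coefficient of $y_b$ is $-1$ and the action is $0$.

All remaining probability, including that of all other states, goes uniformly to the rest block. Action $1$ in a variable block earns $1$, and all other rewards are zero.

In scenario 2, all transitions are uniform over the $N$ states, and

$$r_2(i,0)=\tfrac34+\tfrac\kappa4\,\xi_{i0},\qquad r_2(i,1)=\tfrac34+d_i+\tfrac\kappa4\,(Y_i+\xi_{i1}).$$

The $\xi_{ia}$ are independent and uniform on $[0,1]$. The reduction draws the $Y_i$ independently and sets the $d_i$ as follows.

| Block | Law of $Y_i$ | $d_i$ |
|---|---|---|
| form $\lambda$ | as above, with $\beta_\lambda$ | $-\kappa\lambda(1,\dots,1)/8$ |
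| variable | as above, with $\beta=0$ | $-1/2-8\kappa$ |
| rest | $Y_i=0$ | $0$ |

All rewards lie in $[0,1]$. Given the $Y_i$, the noise has density $160\mu$ and affects a scenario of weight $1/2$, so $\phi=320\mu$. All transition probabilities are at most $\max(2/N,\kappa/(\ell B))\le4\ell/(\mu N)$, as required.

**The gain.** Let $x_i$ be the probability of action $1$, and put $X_i=Y_i+\xi_{i1}-\xi_{i0}$. Let $p_\lambda$ and $p_b$ be the block averages of $x_i$, and put $y_b=p_b-1/2$. Write $p_{\lambda b}=p_\lambda$ or $1-p_\lambda$, according to the sign of $y_b$ in $\lambda$. The two scenarios have gains

$$\frac1N\Big(\sum_b(2\ell-1)B\,p_b+32\kappa B\sum_{\lambda}\sum_{b\text{ in }\lambda}p_{\lambda b}\,p_b\Big)\quad\text{and}\quad\frac2N\sum_ir_2^\pi(i).$$

States in the rest block simply choose the larger reward. After this choice, substituting the $d_i$ gives $G^\pi=g_0+(16\kappa B/N)F$. Here $g_0$ is computable from the instance, and

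$$F=\frac1{64B}\sum_{i\notin\text{rest}}X_ix_i+\sum_\lambda\big(p_\lambda-\tfrac12\big)\lambda(y).$$

The function $F$ is affine in each $x_i$, so $G^*=G^*_{pure}$.

For each form block and each variable block, let $\hat\Phi(z)$ be the block average of $(X_i+z)^+$. These functions are 1-Lipschitz, and $|X_i|\le5$. Apply Hoeffding's inequality on a grid. For every sufficiently large polynomial $B=B(n)$, with probability at least $9/10$ all $\hat\Phi$ are within $\varepsilon/(4\ell^2)$ of their expectations on $[-5,5]$. Assume this event.

Fix $y$. The best contribution of the block of $\lambda$ to $F$ is $\hat\Phi(z)-z/2$, where $z=\lambda(y)$. By (10) and (11), it is at most

$$c_0+\lambda(y)^2/16+2\varepsilon\beta_\lambda(\lambda(y)), \tag{12}$$

up to the sampling error. At a point $y$ that encodes a clique, equality holds up to the same error.

In variable block $b$, the largest average of $X_ix_i$ with prescribed $p_b$ is

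$$\min_{|z|\le5}\big(\hat\Phi(z)-zp_b\big),$$

by linear programming duality. Taking $z=8y_b$ and using (10) bounds it by

$$c_0-4y_b^2, \tag{13}$$

up to the sampling error. If $0\le y_b\le3/8$, then $z=8y_b$ minimizes the convex function $\Phi_0(z)-zp_b$. In that case equality holds in (13) up to the same error.

The averages (13) enter $F$ with weight $(2\ell-1)/64$. By (9), their quadratic terms cancel those in (12). The total weight of all blocks is $\Omega=\ell^2+\ell(2\ell-1)/64\le2\ell^2$, so the total sampling error is at most $\varepsilon/2$. Consequently,

$$\max F\ge c_0\Omega+2\varepsilon m-\varepsilon/2$$

if the graph has a clique of size $\ell$, and

$$\max F\le c_0\Omega+2\varepsilon m-3\varepsilon/2$$

otherwise. The theorem follows with $g=g_0+(16\kappa B/N)(c_0\Omega+2\varepsilon m-\varepsilon)$. □
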